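# A Short Proof of Consistency for Locally Minimax Optimal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees that Silander, Roos and Myllymäki gave for learning Bayesian networks by normalized maximum likelihood (NML). Their main result is that the factorized NML score selects the network structure consistently. The known proof depends on an asymptotic expansion of the NML normalizer, on a model selection theorem for curved exponential families, and on the fact that Bayesian networks are such families. We give a proof that needs none of these. It consists of one counting estimate and one likelihood inequality, and it also covers distributions with zero probabilities. We then derive the accompanying regret bound for prediction, with the same constants, from Jensen's inequality.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and a collection of conditional probability tables. A learner has to choose both from data. Silander, Roos and Myllymäki [1] base both choices on Shtarkov's NML distribution [2]. They select the graph by the *factorized NML* (fNML) score and fill in the tables by the *factorized sequential NML* (fsNML) rule.

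Their main theorem, obtained by combining Theorems 2 and 3 of [1], says that fNML is consistent. If the parameters stay away from the boundary of the simplex, then with probability tending to one the selected graph has the fewest parameters among the graphs that can represent the generating distribution. The proof imports three results:

- Rissanen's expansion of the NML normalizer in terms of Fisher information [3];
- Haughton's analysis of maximized likelihoods in curved exponential families [4];
- the description of Bayesian networks as curved exponential families [5].

We know of no other proof for fNML. The later consistency proof for the quotient NML score [6] also rests on [3,4]. Related results cover the Bayesian score for binary networks [7] and penalized likelihood in general nested models [8], the latter by way of bracketing entropy.

Here we prove the theorem directly. Beyond elementary inequalities, we use only Stirling's formula up to a constant factor and the law of large numbers. The proof never locates or expands a maximum likelihood estimate. A single inequality, valid for all distributions at once, excludes both the graphs that are too large and the graphs that are wrong. For this step it is enough that each model is a closed set. We also give a short proof of the second guarantee in [1], the regret bound for fsNML.

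Several of the devices have a history. Theorem 1 below is a classical estimate [2], and we start its proof from the Poisson form of the normalizer used by Yang and Barron [9]. Bounding a log-likelihood ratio by a fluctuation term minus a squared Hellinger distance is a standard step in empirical process theory. Our inequality (4) is a finite-alphabet form of this step; see van de Geer [10], Gassiat [11], and Gassiat and van Handel [8]. The division into correct and incorrect models is as in [4]. The passage from Theorem 1 to the network penalty, and the decomposition of the regret into blocks and single steps, follow [1]. We have not seen the geometric-mean argument of Section 4 applied to sequential NML before.

Section 2 fixes notation, and Section 3 contains the whole consistency proof. Section 4 treats prediction. Section 5 compares the proofs and examines zero probabilities, and Section 6 concludes. Two appendices, neither needed for the consistency of fNML, cover general exponential families and the exact worst-case regret.

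## 2 Bayesian Networks

Let $X=(X_1,\dots,X_m)$, where $X_i$ takes values in $\{1,\dots,r_i\}$. In a directed acyclic graph $G$, the parent set $G_i$ of $X_i$ has $q_i$ configurations, and $G_i(x)$ denotes the one that occurs in $x$. The model $\mathcal M_G$ consists of the distributions
$$Q(x)=\prod_{i=1}^m\theta_{i,G_i(x),x_i},$$
where each $(\theta_{ij1},\dots,\theta_{ijr_i})$ is a probability vector, zeros being allowed. It has $k_G=\sum_i q_i(r_i-1)$ free parameters. It is a continuous image of a product of simplices, so it is closed. We say that $G$ *contains* $p$ if $p\in\mathcal M_G$.

The data matrix $D$ has $N$ rows, and $Q(D)$ is the product of their probabilities under $Q$. For a set $\mathcal M$ of distributions, put $\hat P(D\mid\mathcal M)=\sup_{Q\in\mathcal M}Q(D)$. Let $D_i^{G_i=j}$ be the part of column $i$ in the rows where $G_i=j$, and let $N_{ij}$ be its length.

A categorical sequence $y$ of length $n$ with counts $n_1,\dots,n_r$ has maximized likelihood $\hat P(y)=n^{-n}\prod_k n_k^{n_k}$, where $0^0=1$. The probability vectors of a network can be optimized separately, so
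$$\hat P(D\mid G):=\hat P(D\mid\mathcal M_G)=\prod_{i=1}^m\prod_{j=1}^{q_i}\hat P\big(D_i^{G_i=j}\big).\tag{1}$$

Logarithms are natural. We write $\mathcal O_p(1)$ for a sequence that is bounded in probability, and $u\asymp v$ if $u/v$ lies between two positive constants.

## 3 Model Selection

We estimate the penalty first and the likelihood second, and then combine the two.

### 3.1 Factorized NML

The fNML score is
$$\log\hat P(D\mid G)-\sum_{i=1}^m\Delta_i,\qquad \Delta_i=\log\sum_{D_i'}\prod_{j=1}^{q_i}\hat P\big((D_i')^{G_i=j}\big).$$
Here $D_i'$ runs over all possible contents of column $i$, while the parent columns stay fixed. The $q_i$ blocks of $D_i'$ vary independently, so the distributive law gives
$$\Delta_i=\sum_{j=1}^{q_i}\log\mathcal C^{r_i}_{N_{ij}},\qquad \mathcal C_n^r=\sum_{y\in\{1,\dots,r\}^n}\hat P(y),\qquad \mathcal C^r_0=1.\tag{2}$$

**Theorem 1.** For fixed $r$ and all $n\ge1$, we have $\mathcal C_n^r\asymp n^{(r-1)/2}$.

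*Proof.* Put $a_k=k^ke^{-k}/k!$ and $A(x)=\sum_{0\le k\le x}a_k$. Stirling's formula gives $a_k\asymp(k+1)^{-1/2}$, and hence $A(x)\asymp(x+1)^{1/2}$. Grouping the sequences by their counts,
$$\mathcal C_n^r=\sum_{n_1+\dots+n_r=n}\frac{n!}{n^n}\prod_{k=1}^r\frac{n_k^{n_k}}{n_k!}=\sum_{n_1+\dots+n_r=n}\frac{a_{n_1}\cdots a_{n_r}}{a_n}.\tag{3}$$

Every term has a count in $[n/r,n]$. Its factor cancels $a_n$ up to constants, and its value is determined by the other $r-1$ counts. So (3) is at most a constant times $rA(n)^{r-1}$.

Conversely, every choice of $n_1,\dots,n_{r-1}\le n/r$ leaves $n_r$ in $[n/r,n]$. So (3) is at least a positive constant times $A(n/r)^{r-1}$. Both bounds have order $n^{(r-1)/2}$. □

### 3.2 Penalized Likelihood

**Theorem 2.** Let the rows of $D$ be i.i.d. from a distribution $p$ on a finite set. Consider finitely many nonempty closed sets $\mathcal M$ of distributions, at least one containing $p$, with scores
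$$\log\hat P(D\mid\mathcal M)-\tfrac12d_{\mathcal M}\log N+\mathcal O_p(1),$$
where the $d_{\mathcal M}\ge0$ are constants. With probability tending to one, every highest-scoring set contains $p$ and has the least $d_{\mathcal M}$ among the sets that do.

*Proof.* Let $S$ be the support of $p$, and let $\hat p$ be the empirical distribution, which is almost surely carried by $S$. For any distribution $Q$, define $\chi,h\ge0$ by
$$\chi^2=\sum_{x\in S}\frac{(\hat p(x)-p(x))^2}{p(x)},\qquad h^2=\sum_x\Big(\sqrt{Q(x)}-\sqrt{p(x)}\Big)^2.$$
On $S$, put $g=\sqrt{Q/p}-1$. Then $\sum_S pg=-h^2/2$ and $\sum_S pg^2\le h^2$. The inequality $\log(1+g)\le g$, followed by Cauchy–Schwarz, yields
$$\frac1N\log\frac{Q(D)}{p(D)}\;\le\;2\sum_S\hat p\,g\;=\;2\sum_S(\hat p-p)g-h^2\;\le\;2\chi h-h^2.\tag{4}$$
The variable $\chi$ does not depend on $Q$, and $\mathbb E[N\chi^2]=\sum_{x\in S}(1-p(x))=|S|-1$. By Markov's inequality, $N\chi^2=\mathcal O_p(1)$.

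Now let $L_{\mathcal M}=\log\hat P(D\mid\mathcal M)-\log p(D)$.

- If $p\in\mathcal M$, then $0\le L_{\mathcal M}\le N\chi^2$, because $2\chi h-h^2\le\chi^2$.
- If $p\notin\mathcal M$, then $h\ge\epsilon$ on $\mathcal M$ for some $\epsilon>0$, because $\mathcal M$ is closed. With probability tending to one, $\chi\le\epsilon/4$, and then (4) gives $L_{\mathcal M}\le-N\epsilon^2/2$.

Subtract the common term $\log p(D)$ from all the scores. A set of the first kind then scores $-\frac12d_{\mathcal M}\log N+\mathcal O_p(1)$, and a set of the second kind scores at most $-N\epsilon^2/2+\mathcal O_p(1)$. There are finitely many sets, so the claim follows. □

### 3.3 Consistency

Let $q_i^+$ be the number of configurations of $G_i$ that have positive probability under $p$, and put
$$d_G=\sum_{i=1}^m q_i^+(r_i-1).$$
If $p$ is strictly positive, then $q_i^+=q_i$ and $d_G=k_G$ for every graph.

**Theorem 3 (fNML is consistent).** Let the rows of $D$ be i.i.d. from any distribution $p$. For every graph $G$ and every $i$, almost surely,
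$$\Delta_i=\frac{q_i^+(r_i-1)}2\log N+\mathcal O(1).\tag{5}$$
Suppose that some candidate graph contains $p$. Then, with probability tending to one, every candidate maximizing the fNML score contains $p$ and has the least $d_G$ among the candidates that do. In particular, if $p$ is strictly positive, it has the fewest parameters among them.

*Proof.* If $p(G_i=j)=0$, then almost surely $N_{ij}=0$, and the $j$th term of (2) vanishes. Otherwise, the strong law of large numbers gives $\log N_{ij}=\log N+\mathcal O(1)$ almost surely. By Theorem 1, the $j$th term is then $\frac{r_i-1}2\log N+\mathcal O(1)$. Summing over $j$ proves (5). Summing over $i$ shows that Theorem 2 applies to the sets $\mathcal M_G$ with the constants $d_G$. □

This contains the result of [1]. There, the maximum likelihood parameters are assumed to stay away from the boundary in order to make every $N_{ij}$ grow linearly. Linear growth means that $q_i^+=q_i$. In that case (5) is Theorem 3 of [1], and $d_G=k_G$.

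Theorem 2 of [1] is also stated for exponential families other than Bayesian networks. Appendix A proves (4), up to a constant factor, in that setting, so the same argument applies there.

## 4 Prediction

We now fix the graph and bound the loss of sequential prediction. The data in this section are arbitrary.

### 4.1 Sequential NML

After a sequence $y$ over $K$ symbols, sequential NML (sNML) gives the symbol $k$ probability $\hat P(yk)/\sum_l\hat P(yl)$. Multiplying these probabilities along a sequence defines $P_{\rm sNML}$. The regret is $R(y)=\log\hat P(y)-\log P_{\rm sNML}(y)$. Appending a symbol to $y$, no matter which, adds $\log Z(y)$ to the regret, where
$$Z(y)=\sum_{k=1}^K\frac{\hat P(yk)}{\hat P(y)}.$$

For real $N>0$, define
$$B_K(N)=\frac1K\sum_{k=1}^{K-1}\int_0^N\log\frac{x+k}x\,dx=\frac1K\sum_{k=1}^{K-1}\Big[N\log\frac{N+k}N+k\log\frac{N+k}k\Big],$$
and put $B_K(0)=0$. The integrands decrease, so $B_K$ is concave. The next statement is Theorem 5 of [1].

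**Theorem 4.** Every sequence of length $N$ over $K$ symbols has sNML regret at most $B_K(N)$.

*Proof.* Let $y$ have length $n$ and counts $n_1,\dots,n_K$. Since $(a+1)\log(a+1)-a\log a=1+\int_0^1\log(a+t)\,dt$,
$$\frac{\hat P(yk)}{\hat P(y)}=\exp\int_0^1\log\frac{n_k+t}{n+t}\,dt.\tag{6}$$
Jensen's inequality gives
$$\sum_{k=1}^K\exp\int_0^1\log\frac{n_k+t}{n+Kt}\,dt\;\le\;\int_0^1\sum_{k=1}^K\frac{n_k+t}{n+Kt}\,dt=1.\tag{7}$$
Comparing (6) with (7), we obtain
$$\log Z(y)\le\int_0^1\log\frac{n+Kt}{n+t}\,dt=\frac1K\int_n^{n+K}\log x\,dx-\int_n^{n+1}\log x\,dx.$$
Cutting $[n,n+K]$ into unit intervals shows that the right side equals $B_K(n+1)-B_K(n)$. Sum over the prefixes of lengths $n=0,\dots,N-1$. □

For $K=2$ this gives the bound $\frac12\log(N+1)+\frac12$ of Takimoto and Warmuth [12].

### 4.2 Factorized Sequential NML

The fsNML distribution runs a separate sNML predictor in each block:
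$$P_{\rm fsNML}(D\mid G)=\prod_{i,j}P_{\rm sNML}\big(D_i^{G_i=j}\big).$$

**Theorem 5.** For every graph $G$ and every data matrix $D$ with $N$ rows,
$$\log\hat P(D\mid G)-\log P_{\rm fsNML}(D\mid G)\le\sum_{i=1}^mq_iB_{r_i}(N/q_i).$$

*Proof.* By (1), the left side is $\sum_{i,j}R(D_i^{G_i=j})$. By Theorem 4, this is at most $\sum_{i,j}B_{r_i}(N_{ij})$. Now use the concavity of $B_{r_i}$ and $\sum_jN_{ij}=N$. □

Theorem 6 of [1] is phrased with the exact worst-case sNML regret in place of $B_{r_i}$. Appendix B proves that sharper form.

## 5 Discussion: On Simplicity and Zero Probabilities

The results imported in [1] give more than consistency requires. Rissanen's expansion identifies the constant term of the penalty, but only the coefficient of $\log N$ matters, and Theorem 1 finds it by counting. The geometry of a model determines the limiting law of its likelihood ratio, but only boundedness matters. Inequality (4) bounds the ratios of all models by the same variable $N\chi^2$, whose mean is known exactly.

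The argument also gives almost sure consistency. The law of the iterated logarithm, applied to each cell count, yields $N\chi^2=\mathcal O(\log\log N)$ almost surely. This is $o(\log N)$, so the selection in Theorem 3 is almost surely as stated for all large $N$.

For prediction, the proof in [1] asserts that a certain sum is largest at equal counts, and then simplifies a telescoping product. Inequality (7) replaces both steps. It also explains the bound: by (6), sNML is the normalized geometric mean of the familiar rules $(n_k+t)/(n+Kt)$ over $0<t<1$.

When $p$ has zeros, $d_G$ cannot be replaced by $k_G$ in Theorem 3. Take $(r_1,r_2,r_3)=(4,3,2)$. Let $X_2$ be uniform, let $X_1=\min(X_2,2)$, and let $X_3$ be a copy of $X_1$ flipped independently with probability $1/4$. The graphs containing $p$ are the complete graphs ($k_G=23$), the collider-free paths centered at $X_1$ ($k_G=15$), and those centered at $X_2$ ($k_G=14$). The three graphs of the last kind have $d_G=10$, $14$ and $14$, whereas $X_2\leftarrow X_1\to X_3$ has $d_G=9$. So fNML eventually rejects all three.

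## 6 Conclusions

The consistency of fNML follows from a count of the terms in the multinomial normalizer and from one inequality for likelihood ratios. The proof requires neither smooth models nor a positive generating distribution, and it identifies the quantity that fNML minimizes when positivity fails. The regret bound for fsNML follows from Jensen's inequality once the prediction weights are written as geometric means.

## References

[1] T. Silander, T. Roos, P. Myllymäki, Learning locally minimax optimal Bayesian networks, International Journal of Approximate Reasoning 51 (5) (2010) 544–557.

[2] Y. Shtarkov, Universal sequential coding of single messages, Problems of Information Transmission 23 (1987) 3–17.

[3] J. Rissanen, Fisher information and stochastic complexity, IEEE Transactions on Information Theory 42 (1) (1996) 40–47.

[4] D. Haughton, On the choice of a model to fit data from an exponential family, Annals of Statistics 16 (1) (1988) 342–355.

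[5] D. Geiger, D. Heckerman, H. King, C. Meek, Stratified exponential families: graphical models and model selection, Annals of Statistics 29 (2001) 505–529.

[6] T. Silander, J. Leppä-aho, E. Jääsaari, T. Roos, Quotient normalized maximum likelihood criterion for learning Bayesian network structures, in: Proceedings of AISTATS, 2018. arXiv:2408.14935.

[7] N. Slobodianik, D. Zaporozhets, N. Madras, Strong limit theorems for the Bayesian scoring criterion in Bayesian networks, Journal of Machine Learning Research 10 (2009) 1511–1526.

[8] E. Gassiat, R. van Handel, Consistent order estimation and minimal penalties, IEEE Transactions on Information Theory 59 (2) (2013) 1115–1128. arXiv:1002.1280.

[9] X. Yang, A. R. Barron, Large alphabet compression and predictive distributions through Poissonization and tilting, arXiv:1401.3760 (2014).

[10] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, 2000.

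[11] E. Gassiat, Likelihood ratio inequalities with applications to various mixtures, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 38 (6) (2002) 897–906.

[12] E. Takimoto, M. Warmuth, The last-step minimax algorithm, in: Proceedings of the 11th International Conference on Algorithmic Learning Theory, 2000, pp. 279–290.

[13] G. H. Hardy, J. E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.

## Appendix A: Theorem 2 for Exponential Families

Theorem 2 of [1] relies on the setting of [4], where the candidates are subsets of one finite-dimensional exponential family containing $p$. Write the family as
$$\frac{dQ_u}{dp}=e^{u\cdot T-\psi(u)},\qquad\psi(u)=\log\mathbb E_p\,e^{u\cdot T},$$
so that $p=Q_0$. Take the representation to be minimal, meaning that $u\cdot T$ is almost surely constant only for $u=0$. We need two of the usual regularity conditions.

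1. $\mathbb E_p|T|^2<\infty$. This holds whenever $p$ is interior to the natural parameter space. By centering $T$, we may assume $\mathbb E_pT=0$.
2. A candidate that does not contain $u=0$ is at a positive distance from it. Some such condition is necessary, since deleting the point $p$ from a curved family generally leaves its maximized likelihood unchanged.

We show that the conclusion of Theorem 2 holds under these conditions, with no smoothness assumption on the candidates.

Write $x_+=\max(x,0)$. The function $\frac12\mathbb E_p[(u\cdot T)_+^2]$ is continuous in $u$. It is positive on the unit sphere, because $u\cdot T$ is centered and not almost surely zero. Let $\gamma>0$ be its minimum there, and put $c=\log(1+\gamma)$. From $e^x\ge1+x+\frac12x_+^2$ we get
$$\psi(u)\ge\log(1+\gamma|u|^2)\ge c|u|^2\qquad(|u|\le1).$$
Since $\psi$ is convex and $\psi(0)=0$, it follows that $\psi(u)\ge c|u|$ for $|u|\ge1$.

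Let $\bar T$ be the sample mean of $T$, and put $h=\min(|u|,1)$ and $\chi=|\bar T|/(2c)$. Whenever $\chi\le1/2$,
$$\frac1N\log\frac{Q_u(D)}{p(D)}=u\cdot\bar T-\psi(u)\le c|u|(2\chi-h)\le c\,(2\chi h-h^2).$$
This is (4) multiplied by $c$. Moreover, $\mathbb E[N\chi^2]=\mathbb E_p|T|^2/(4c^2)$. Hence $N\chi^2=\mathcal O_p(1)$, and $\chi\le1/2$ with probability tending to one. The two cases in the proof of Theorem 2 now apply with their upper bounds multiplied by $c$, and condition 2 supplies $\epsilon$. □

## Appendix B: The Exact Worst-Case Regret

Let $\bar R_K(N)$ be the largest sNML regret over sequences of length $N$ on $K$ symbols. Since $N/q_i$ need not be an integer, we extend $\bar R_K$ by linear interpolation. The proof of Theorem 6 in [1] treats the bound $B_K$ as tight. It is not exactly so: $\bar R_2(2)=\frac12\log\frac{25}4$, while $B_2(2)=\frac12\log\frac{27}4$. The statement with $\bar R_K$ therefore needs its own argument.

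**Theorem 6.** The function $\bar R_K$ is concave. Consequently, Theorem 5 holds with $\bar R_{r_i}$ in place of $B_{r_i}$.

*Proof.* For $K=1$ the regret is zero, so let $K\ge2$. Put $\Gamma(v)=\exp\int_0^1\log v(t)\,dt$ and $f(x)=\Gamma(t\mapsto x+t)$, the identric mean of $x$ and $x+1$. The geometric mean $\Gamma$ is homogeneous. It is also superadditive [13], as one sees by applying Jensen's inequality to $v/(v+w)$ and $w/(v+w)$ and adding. Hence $f$ is concave, and
$$\delta(a):=f(a+1)-f(a)\ge\Gamma(1)=1.$$
Jensen's inequality also gives $f(a)\le a+\frac12$.

By (6), $Z(y)=\sum_kf(n_k)/f(n)$. Write $n=Ka+b$ with integers $a\ge0$ and $0\le b<K$. By concavity, $\sum_kf(n_k)$ is largest when the counts differ by at most one, and it then equals $S_n=Kf(a)+b\,\delta(a)$. Every prefix of the cyclic sequence $1,2,\dots,K,1,2,\dots$ has such counts. Therefore
$$\bar R_K(N)=\sum_{n=0}^{N-1}\log\frac{S_n}{f(n)},$$
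and it remains to show that $S_n/f(n)$ decreases.

Put $\rho(a)=f(a)/\delta(a)-a$. Since $S_{n+1}=S_n+\delta(a)$,
$$\frac{S_{n+1}}{S_n}=1+\frac1{n+K\rho(a)},\qquad\frac{f(n+1)}{f(n)}=1+\frac1{n+\rho(n)}.$$
As $\delta$ is nonincreasing, $\rho(a+1)\ge f(a+1)/\delta(a)-a-1=\rho(a)$. From $f(0)=1/e$ and $f(1)=4/e$ we get $\rho(0)=1/3$. Also, $\rho(n)\le f(n)-n\le1/2$. Thus $K\rho(a)\ge2/3>\rho(n)$, so $S_n/f(n)$ decreases and $\bar R_K$ is concave.

The proof of Theorem 5 uses only that $B_K$ is a concave upper bound on the regret, so it applies to $\bar R_K$ as well. □
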